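\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Sk}{\mathcal S}
\newcommand{\Ds}{\mathcal D}
\newcommand{\Wk}{\mathcal W}
\newcommand{\Lc}{\mathcal L}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\tr}{tr}

\title{Fed-ensemble under Every Assignment Rule:\\ Polynomial and Quasi-Polynomial Width Suffice for Generic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fed-ensemble trains $K$ networks by assigning them to clients through random permutations. Its authors asked whether its guarantees survive when the server assigns the networks adaptively. We show that on generic high-dimensional data they survive every rule at once. For $n$ random inputs in dimension $d$, with arbitrary bounded labels and an arbitrary split into clients, each network converges exponentially to a predictor that is asymptotically independent of the rule. Width $n^6\log^5d$ suffices when $n\le cd/\log^2d$, and quasi-polynomial width suffices up to $n=d^2/\log^6d$. Neither the number of rounds nor the number of local steps is restricted. The usual argument for kernel behavior cannot give this result, because on the same data some rules produce training paths of length $\exp(\Omega(n/\sqrt d))$. We show instead that the required width is polynomial in one geometric constant of the kernel, and we bound that constant by a maximal inequality. The same bound shows that Kaczmarz and Gauss--Seidel iterations on these random systems converge in quasi-polynomially many sweeps in every order.
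\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model by sending it to clients, which improve it on their own data. Shi, Lai, Al Kontar and Chowdhury \cite{fedens} proposed \textit{Fed-ensemble}, which circulates $K$ independently initialized networks, called modes, and averages their predictions. Their analysis uses the neural tangent kernel (NTK) and gives two guarantees at infinite width, up to an error that depends on the step size. The training loss of each mode decays exponentially, and the trained modes are independent samples of one Gaussian process. The second guarantee is what justifies averaging.

Both rely on a schedule in which each mode visits every stratum of clients once per age. The paper closes by asking whether guarantees remain when modes are assigned according to losses, gradient norms or other feedback. Such a server may return to some clients exponentially often before visiting the others. It may also couple the modes, which threatens their independence.

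NTK proofs add up the lengths of the updates and multiply the total by the variation of the Jacobian. For unrestricted schedules this total can be exponential, even on nearly orthogonal random data (Proposition \ref{prop:long}). That argument therefore requires exponential width. We show that the long paths oscillate, and that their effect on the network almost entirely cancels. Our contributions are the following.

\begin{itemize}
\item \textbf{Convergence and limit:} We attach to each federation a constant $\Sk$, which is polynomially equivalent to the worst-case number of sweeps of the linearized model. Both guarantees of Fed-ensemble hold for every rule once the width is polynomial in $\Sk$ and the usual parameters (Theorem \ref{thm:main}). No step-size error remains.
\item \textbf{Heterogeneous clients:} If the normalized kernel between $N$ clients has operator norm at most $c/\log(2N)$, then $\Sk$ is bounded independently of $N$ (Theorem \ref{thm:orth}). Diagonal dominance is not needed.
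\item \textbf{Generic data:} For random inputs on the sphere, $\Sk$ is bounded up to nearly $d$ samples and quasi-polynomial up to nearly $d^2$ samples (Theorem \ref{thm:random}). This holds for every partition into clients and answers the question of \cite{fedens} on such data (Corollary \ref{cor:ens}).
\end{itemize}

\section{Related Work}

\paragraph{Wide networks in FL} The kernel regime was developed in \cite{jacot,lee,du}. Federated analyses \cite{fedens,flntk,partial,widen} treat full, cyclic or random participation with restrictions on the local steps. The closest result on adaptive training is by Zhai et al.\ \cite{zhai}. They prove that dynamic reweighting does not change the limit of a wide network, assuming that the sample weights converge to positive limits. That assumption excludes rules that keep switching between clients. Experiments show that adversarial data orders can alter what a network learns \cite{order}.

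\paragraph{Products of projections} Exact local training of a linear model is an orthogonal projection. Sakai \cite{sakai} proved convergence for quasi-periodic orders through the inequality $|q_t-q_s|^2\le A\sum_{s\le r<t}|q_{r+1}-q_r|^2$. Kirchheim, Kopeck\'a and M\"uller \cite{kkm} established such an inequality for all orders in finite dimension. G\"unt\"urk and Thao \cite{gt} proved that unrestricted trajectories have finite length, and our Lemma \ref{lem:length} is a version of their theorem for federated rounds. Sharp rates are known for cyclic orders \cite{oswald,yu}. The criteria we know for good rates in all orders bound the interactions pair by pair \cite{cm,opp}. On random inputs, the diagonal dominance criterion of \cite{cm} stops at $n\asymp\sqrt d$. We know of no earlier polynomial or quasi-polynomial bound beyond that scale, for either the number of sweeps or the width.

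\paragraph{Tools from analysis} We use the Rademacher--Menshov chaining argument \cite{ks} and Young integration \cite{young}, and we prove the versions we need. The device by which a very large bound enters only through its logarithm follows Hadac, Herr and Koch \cite{hhk}. The approximation of a dot-product kernel by its affine part plus a multiple of the identity goes back to \cite{elk,gmmm}.

\section{Fed-ensemble with Adaptive Assignment}
\label{sec:model}

\subsection{Parameter updates under an arbitrary rule}

A data set $(X,Y)$ of $n$ points is partitioned among $N$ clients. For a model $f_w$, let $g(w)=f_w(X)-Y$ be the residual and $J(w)$ its Jacobian. A subscript $i$ selects the block of client $i$, and $|\cdot|$ is the Euclidean norm. For a mode initialized at $w_0$, put
\[
g_0=g(w_0),\qquad J_0=J(w_0),\qquad \Theta=J_0J_0^\top,\qquad \kappa=\max\{2,\|\Theta\|,\|\Theta^{-1}\|\}.
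\]
As in \cite{fedens}, $\Theta$ is assumed to be invertible.

\paragraph{Model training} In round $t$ the server chooses weights $p_i\ge0$ for this mode, with $\sum_ip_i\le1$. Each client with $p_i>0$ starts from $w_t$ and takes $\tau_i\ge1$ gradient steps on $\frac12|g_i(w)|^2$, with step size $\eta_i\le1/\|\Theta_{ii}\|$. It returns $w^{(i)}$, and the server sets
\[
w_{t+1}=w_t+\sum_ip_i\,(w^{(i)}-w_t).
\]
A \emph{rule} is any way of choosing $p_i,\eta_i,\tau_i$ in each round for each mode. It may use all the data and the histories of all $K$ modes. Random permutations and assignment by loss or gradient norm are examples.

\paragraph{Ages} The \emph{exposure} of client $i$ in round $t$ is $b_{t,i}=p_i\min\{1,\eta_i\tau_i\}$. An \emph{age} is an interval of rounds in which every client has total exposure at least $1$. Its length is unrestricted. A run is \emph{fair} if every mode completes infinitely many disjoint ages.

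\subsection{The Sakai constant of a federation}

Let $z_0,\dots,z_T$ be any path in $\mathbb R^n$. Write $g_t=\Theta z_t$ and $\Delta z_t=z_{t+1}-z_t$. Define the \emph{work} of the path as
\[
\Wk(z)=\sum_{t<T}\Big(\sum_{i=1}^N|g_{t,i}|\,|\Delta z_{t,i}|+|\Delta z_t|^2\Big).
\]
Thus it is cheap to move the coefficients of a client slowly while its residual is small. The \emph{Sakai constant} $\Sk=\Sk(\Theta)$ is the least $\Sk\ge1$ such that
\begin{equation}\label{eq:sakai}
|g_T-g_0|^2\le\Sk\,\Wk(z)\qquad\text{for every finite path.}
\end{equation}

\begin{remark}\label{rem:split}
Splitting a client can only decrease the work, by Cauchy--Schwarz. Hence $\Sk$ is largest when each client holds one point. It is always finite, by Lemma \ref{lem:depth}.
\end{remark}

\section{Convergence and limiting behavior under every rule}
\label{sec:theory}

This section states the results. All proofs are in the Appendix.

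\subsection{From the linearized model to finite width}

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2,C$ with the following property. Assume that
\begin{enumerate}
\item[(i)] $J$ is $\beta$-Lipschitz in operator norm on the ball of radius $\kappa^{C_1}|g_0|$ around $w_0$;
\item[(ii)] $\kappa^{C_2}\,\Sk^2N^2\beta\,|g_0|\le1$.
\end{enumerate}
Then, for every rule and every $t$,
\begin{equation}\label{eq:limit}
\big|w_t-w_0-J_0^\top\Theta^{-1}(g(w_t)-g_0)\big|\le\kappa^C\Sk N\beta\,|g_0|^2 .
\end{equation}
If the first $t$ rounds contain $A$ disjoint ages, then
\begin{equation}\label{eq:rate}
|g(w_t)|\le\kappa^C\exp\Big(-\frac{A}{\kappa^C\Sk\log^2(2N)}\Big)|g_0| .
\end{equation}
In every fair run, $w_t$ converges to a model with zero training loss.
\end{theorem}

\begin{remark}
The theorem is deterministic and applies to any architecture. For smooth networks of width $l$, including deep ones, $\beta$ decays like $l^{-1/2}$ up to logarithms \cite{lzb}. Condition (ii) therefore asks for a width polynomial in $\Sk$.
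\end{remark}

The constant $\Sk$ already governs the linearized model. Put $q=\Theta^{-1/2}g$. For a set $U$ of clients, let $P_U$ be the orthogonal projection onto the span of their columns of $\Theta^{1/2}$. Exact local training on client $i$ maps $q$ to $(I-P_i)q$, which is a block Kaczmarz or Gauss--Seidel step. Let $\mathcal A$ be the least number such that
\[
|P_U\Pi q|^2\le(1-1/\mathcal A)\,|P_Uq|^2
\]
for all $U$, all $q$ and all products $\Pi$ of such steps that use exactly the clients in $U$. So $\mathcal A$ measures the number of sweeps needed in the worst order.

\begin{proposition}\label{prop:equiv}
$\mathcal A\le\kappa^C\log^2(2N)\,\Sk$ and $\Sk\le\kappa^C\sqrt N\,\mathcal A$.
\end{proposition}

\subsection{Heterogeneous clients and generic data}

\begin{theorem}\label{thm:orth}
Let $D$ be the block diagonal part of $\Theta$. There is an absolute $c>0$ such that
\[
\|D^{-1/2}\Theta D^{-1/2}-I\|\le\frac c{\log(2N)}\qquad\text{implies}\qquad\Sk\le\kappa^C .
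\]
\end{theorem}

With more samples than dimensions, the kernel is far from diagonal and this criterion fails. The next theorem covers that regime. Fix $\psi(t)=\sum_{k\ge0}c_kt^k$ with $c_k\ge0$ and $\psi(1)<\infty$. Limiting kernels of fully connected networks on the sphere have this form.

\begin{theorem}\label{thm:random}
Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, and put $L=\log d$ and $\Psi=(\psi(x_j\cdot x_k))_{j,k}$. Assume that $\psi$ is not affine, or that $\psi(t)=t$ and $n\le d/2$. There are $c,C>0$, depending only on $\psi$, such that the following holds with probability tending to $1$ as $d\to\infty$. For every symmetric $\Theta$ with $\|\Theta-\Psi\|\le L^{-5/4}$ and every partition into clients:
\begin{enumerate}
\item[(a)] if $\psi(0)=0$ and $n\le cd/L^2$, then $\kappa\le C$ and $\Sk\le C$;
\item[(b)] if $n\le d^2/L^6$, then $\kappa\le Cn$ and $\Sk\le\exp(L^{30})$.
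\end{enumerate}
\end{theorem}

We work out the consequence for two-layer networks
\[
f_w(x)=l^{-1/2}\sum_{r=1}^la_r\sigma(u_r\cdot x).
\]
The $a_r$ are fixed independent random signs, and the trained weights $u_r$ start as independent $\mathcal N(0,I_d)$ vectors. The activation $\sigma$ is not affine and has bounded first and second derivatives. The limiting kernel is $\Psi(x,x')=\psi(x\cdot x')$, where $\psi(t)=t\,\E[\sigma'(h)\sigma'(h')]$ for standard Gaussians $h,h'$ of correlation $t$. The Hermite expansion of $\sigma'$ shows that $\psi$ has the form above, is not affine, and vanishes at $0$.

\begin{corollary}\label{cor:ens}
Take inputs as in Theorem \ref{thm:random}, any labels in $[-1,1]$, a fixed number $K$ of independently initialized modes, and a test point $x$ on the sphere. Suppose that
\[
n\le cd/L^2\ \text{ and }\ l\ge n^6L^5,\qquad\text{or}\qquad n\le d^2/L^6\ \text{ and }\ l\ge\exp(L^{31}).
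\]
With probability tending to $1$ as $d\to\infty$, the following holds simultaneously for all partitions and all rules. Every mode satisfies \eqref{eq:rate}. In every fair run, mode $k$ converges to a predictor
\begin{equation}\label{eq:gp}
f^{(k)}_\infty(x)=f^{(k)}_0(x)+\Psi(x,X)\Psi^{-1}\big(Y-f^{(k)}_0(X)\big)+o(1),
\end{equation}
where $f_0^{(k)}$ is its initial function and the error is uniform over the runs.
\end{corollary}

\begin{remark}
The main term in \eqref{eq:gp} depends on no initialization other than that of mode $k$. Given the data, these terms are independent and identically distributed, however the server couples the modes. Their mean is the kernel regression $\Psi(x,X)\Psi^{-1}Y$, and averaging divides their variance by $K$. Replacing $f_0^{(k)}$ by its Gaussian limit gives the Gaussian process of \cite[Theorem 4.2]{fedens}.
\end{remark}

These conclusions cannot be reached by bounding the length of the training path.

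\begin{proposition}\label{prop:long}
In case (a) of Theorem \ref{thm:random}, let $\psi'(0)>0$, $n\ge\sqrt d$ and $\Theta=\Psi$, with one point per client. With probability tending to $1$, there are a unit vector $q_0$ and a sequence of exact local steps of the linearized model with
\[
\sum_t|\Delta q_t|\ge n^{-1}\exp(cn/\sqrt d).
\]
This sum is also the length of the path in weight space.
\end{proposition}

\section{Conclusion \& potential extensions}

On generic high-dimensional data, a Fed-ensemble server may choose any fair assignment rule. Each mode still converges to the same predictor, and averaging still reduces the variance by the factor $K$. Several questions remain. The bound in Theorem \ref{thm:random}(b) is quasi-polynomial, with an exponent that we have not optimized, and we do not know whether it can be made polynomial. We do not treat $n\gg d^2$. The cancellation also uses a Lipschitz Jacobian, so ReLU networks are not covered.

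\appendix
\section{Proofs of the results in Section \ref{sec:theory}}

Section \ref{ap:lemmas} proves two lemmas on paths. Section \ref{ap:linear} shows that linearized training is stable under oscillating perturbations, and Section \ref{ap:network} deduces Theorem \ref{thm:main}. Section \ref{ap:sakai} gives a general bound on $\Sk$, which Section \ref{ap:random} applies to random inputs.

\subsection{Notation and some lemmas}
\label{ap:lemmas}

We write $a\lesssim b$ for $a\le\kappa^Cb$ with $C$ absolute. Paths are finite, and $\osc(h)=\max_{s,t}|h_t-h_s|$. For $\lambda>0$, the \emph{step approximation} $h^\lambda$ starts at $h_0$ and keeps its value until $h$ is more than $\lambda$ away. It then jumps to the current value of $h$, and so on. Thus $|h_t-h_t^\lambda|\le\lambda$. The jumps of $h^\lambda$ are increments of $h$ over consecutive intervals, and each exceeds $\lambda$ in norm.

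\begin{lemma}\label{lem:max}
Let $h$ be a path with at most $N$ blocks, and let $V^2=\sup\sum_k|h_{t_k}-h_{t_{k-1}}|^2$, over all increasing sequences of times. Then
\[
\Big(\sum_i\osc(h_{\cdot,i})^2\Big)^{1/2}\le C\log(2N)\,V .
\]
\end{lemma}

\begin{proof}
Let $\lambda_k=2^{-k/2}V$. Then $h^{\lambda_k}$ has fewer than $2^k$ jumps, and $h^{\lambda_0}$ is constant. The path $a=h^{\lambda_k}-h^{\lambda_{k-1}}$ takes at most $2^{k+1}$ values, each of norm at most $3\lambda_k$. Hence $\sum_i\max_t|a_{t,i}|^2\le18V^2$. Sum these differences up to $k=\lceil\log_2N\rceil$. Each block of the remainder is at most $V/\sqrt N$.
\end{proof}

For a path in a normed space and $0<\gamma\le1/4$, define
\[
\Len_m(h)=\sup_{t_0\le\dots\le t_m}\sum_{k=1}^m|h_{t_k}-h_{t_{k-1}}|,\qquad\|h\|_\gamma=\sup_{m\ge1}m^{\gamma-1/2}\Len_m(h).
\]
This is a seminorm, and $\osc(h)\le\|h\|_\gamma\le\sum_t|\Delta h_t|$.

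\begin{lemma}\label{lem:young}
Let $\lambda_k=2^{-k(1/2+\gamma)}$.
\begin{enumerate}
\item[(a)] If $h_0=0$ and $\|h\|_\gamma\le1$, then $h=\sum_{k\ge1}a^k$, where $a^k$ has at most $2^{k+1}$ jumps and $|a^k_t|\le3\lambda_k$.
\item[(b)] For a matrix path $B$ and a vector path $z$, the path $I_t=\sum_{s<t}B_s\Delta z_s$ satisfies
\[
\|I\|_\gamma\le C\big(\|B_0\|+\gamma^{-1}\|B\|_\gamma\big)\|z\|_\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $h^{\lambda_k}$ has $m\ge1$ jumps, then $m\lambda_k<m^{1/2-\gamma}$, so $m<2^k$. In particular $h^{\lambda_0}=0$. Take $a^k=h^{\lambda_k}-h^{\lambda_{k-1}}$.

(b) We may assume $B_0=0$ and $\|B\|_\gamma=\|z\|_\gamma=1$. An integrand bounded by $\lambda$ with $m'$ jumps contributes at most $\lambda\Len_{m+m'}(z)$ to $\Len_m(I)$. Choose $j$ with $m\le2^j<2m$, and write $B=B^{\lambda_j}+\sum_{k>j}a^k$ as in (a). This gives
\[
\Len_m(I)\le(3m)^{1/2-\gamma}+C\sum_{k>j}2^{-2k\gamma}\le C\gamma^{-1}m^{1/2-\gamma}.\qedhere
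\]
\end{proof}

\subsection{Training of linearized networks}
\label{ap:linear}

Recall that $g=\Theta^{1/2}q$, so that $|P_Uq|^2=g_U^\top\Theta_{UU}^{-1}g_U$. Consider a matrix $T$ of the form
\[
Tq=q+\Theta^{1/2}\Delta z,\qquad\Delta z_i=-p_iC_ig_i,\qquad p_i\ge0,\quad\sum_ip_i\le1 .
\]
We call $T$ \emph{admissible}, with exposures $b_i=p_i\alpha_i$, if $\alpha_i\in[0,1]$ and
\begin{equation}\label{eq:adm}
\|C_i\|\lesssim\alpha_i,\qquad 2u^\top C_iu-u^\top C_i^\top\Theta_{ii}C_iu\gtrsim\alpha_i|u|^2\quad\text{for all }u .
\end{equation}
The power of $\kappa$ implicit here is fixed once and for all. The projection $I-P_i$ is admissible, with $C_i=\Theta_{ii}^{-1}$ and $b_i=1$. Setting some $p_i$ to zero preserves admissibility.

At $u=g_i$, the second expression in \eqref{eq:adm} is the decrease of $|q|^2$ when client $i$ acts alone. By convexity, the \emph{dissipation} $\Ds(q)=|q|^2-|Tq|^2$ therefore satisfies
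\begin{equation}\label{eq:diss}
\Ds(q)\gtrsim\sum_ib_i|g_i|^2\gtrsim\sum_i|g_i||\Delta z_i|+|\Delta z|^2 .
\end{equation}
Fix admissible matrices $T_t$, with dissipations $\Ds_t$. A path with $q_{t+1}=T_tq_t$ is \emph{unforced}. By \eqref{eq:sakai} and \eqref{eq:diss}, it satisfies
\begin{equation}\label{eq:disp}
|q_t-q_s|^2\le\bar\Sk\sum_{s\le r<t}\Ds_r(q_r)=\bar\Sk\,(|q_s|^2-|q_t|^2),\qquad\bar\Sk=\kappa^C\Sk .
\end{equation}

\begin{lemma}\label{lem:age}
If every client of $U$ has total exposure at least $1$ along an unforced path $q_0,\dots,q_t$, then
\[
|P_Uq_0|^2\lesssim\Sk\log^2(2N)\,(|q_0|^2-|q_t|^2).
\]
\end{lemma}

\begin{proof}
We have $|g_{0,i}|\le\min_s|g_{s,i}|+\osc(g_{\cdot,i})$. Square and sum over $i\in U$. The minima are controlled by \eqref{eq:diss}, and the oscillations by Lemma \ref{lem:max} and \eqref{eq:disp}.
\end{proof}

\begin{lemma}\label{lem:length}
Every unforced path satisfies $\sum_t|\Delta q_t|\le\Lc|q_0|$, where $\Lc=\kappa^{CN}$.
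\end{lemma}

\begin{proof}
Let $\ell_t=\sum_ib_{t,i}|g_{t,i}|$, so that $|\Delta q_t|\lesssim\ell_t$. Let $\Lc_k$ be the best constant in $\sum_t\ell_t\le\Lc_k|P_Uq_0|$ for paths that use only a set $U$ of $k$ clients. Then $\Lc_0=0$. To bound $\Lc_k$ we may assume $q_0=P_Uq_0$. Let $H$ be a large fixed power of $\kappa$. We cut the path into stages.

Suppose a stage starts at $q\ne0$. Choose a largest set $S\subseteq U$ with $|P_Sq|\le H^{|S|-k}|q|/2$. Put $j=|S|$ and $r=H^{j-k}|q|/2$. Then $j<k$. For $i\in U\setminus S$, maximality gives $|P_{S\cup\{i\}}q|>Hr$, and hence $|g_i|\ge(\kappa^{-1/2}H-\kappa^{1/2})r$. Let $\ell^{\rm out}$ be the contribution of these outside clients to $\sum\ell_t$ during the stage. End the stage as soon as $\ell^{\rm out}\ge r$.

A round restricted to $S$ fixes $(I-P_S)q_t$ and does not increase $|P_Sq_t|$. Hence $|q_t-q|\lesssim r$ before the stage ends. For large $H$, the outside clients therefore keep $|g_{t,i}|\ge r$. By \eqref{eq:diss} the stage dissipates $\gtrsim r\ell^{\rm out}$, so the norm of the state drops by $\gtrsim H^{j-k}\ell^{\rm out}$.

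View the outside moves as additive perturbations of the rounds restricted to $S$. By superposition, the stage has $\sum\ell_t\lesssim(1+\Lc_j)(r+\ell^{\rm out})$. For a completed stage this is $\lesssim H^{k-j}(1+\Lc_j)$ times the drop in norm. For a final incomplete stage it is $\lesssim(1+\Lc_j)|q_0|$. Therefore
\[
\Lc_k\lesssim\max_{j<k}H^{k-j}(1+\Lc_j),
\]
and induction gives $\Lc_k\le\kappa^{Ck}$.
\end{proof}

From now on $\gamma=1/(4+\log\Lc)$. Thus $\gamma^{-1}\lesssim N$ and $\Lc^\gamma\le e$. In the next lemma, the exponential constant $\Lc$ enters only through its logarithm.

\begin{lemma}\label{lem:forced}
\begin{enumerate}
\item[(a)] An unforced path has $\|q\|_\gamma\lesssim\sqrt\Sk\,|q_0|$.
\item[(b)] If $q_0=0$ and $q_{t+1}=T_tq_t+\Delta h_t$, then
\[
\|q\|_\gamma+\Big(\sum_t\Ds_t(q_t)\Big)^{1/2}\le\Lambda\|h\|_\gamma,\qquad\Lambda=\kappa^C\Sk N .
\]
\end{enumerate}
\end{lemma}

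\begin{proof}
(a) By \eqref{eq:disp}, Cauchy--Schwarz and Lemma \ref{lem:length},
\[
\Len_M(q)\le\min\{(\bar\Sk M)^{1/2},\Lc\}\,|q_0|\le(\bar\Sk M)^{1/2-\gamma}\Lc^{2\gamma}|q_0| .
\]

(b) First suppose that $h$ jumps only at times $t_1<\dots<t_m$ and that $\osc(h)\le\lambda$. Let $\Ds=\sum_t\Ds_t(q_t)$, and let $\bar t$ be the final time. Put $v_0=0$ and $v_k=q_{t_k+1}$. The path is unforced between jumps, so \eqref{eq:disp} gives $\sum_k|v_k-v_{k-1}|\le(\bar\Sk m\Ds)^{1/2}+m\lambda$. Also
\[
|q_{t+1}|^2=|T_tq_t|^2+2\langle q_{t+1},\Delta h_t\rangle-|\Delta h_t|^2 .
\]
Summing over $t$ and then summing by parts gives
\[
|q_{\bar t}|^2+\Ds\le2\sum_k\langle v_k-v_{k-1},h_{\bar t}-h_{t_k}\rangle\le2\lambda\big((\bar\Sk m\Ds)^{1/2}+m\lambda\big).
\]
Consequently
\begin{equation}\label{eq:atom}
|q_{\bar t}|^2+\Ds\le C\bar\Sk m\lambda^2 .
\end{equation}

Now take an interval $[s,t]$ with $m'$ jumps and dissipation $\Ds'$. On it write $q=q'+q''$, where $q'$ is unforced and $q''_s=0$. Estimate \eqref{eq:atom} applies to $q''$. The square root of the total dissipation is a seminorm on paths, so $q'$ dissipates at most $2\Ds'+C\bar\Sk m'\lambda^2$. Applying \eqref{eq:disp} to $q'$ yields
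\[
|q_t-q_s|^2\le C(\bar\Sk\Ds'+\bar\Sk^2m'\lambda^2).
\]
Sum this over $M$ consecutive intervals and use \eqref{eq:atom} and Cauchy--Schwarz. This gives the first bound below. The second follows from Lemma \ref{lem:length} by superposition over the jumps:
\begin{equation}\label{eq:two}
\Len_M(q)\le C\min\{\bar\Sk\lambda\sqrt{mM},\ \Lc m\lambda\}.
\end{equation}

For general $h$, normalize $h_0=0$ and $\|h\|_\gamma=1$, and use Lemma \ref{lem:young}(a). By \eqref{eq:two}, the $k$th piece contributes at most
\[
C\min\{\bar\Sk\sqrt M\,2^{-k\gamma},\ \Lc\,2^{k(1/2-\gamma)}\}
\]
to $\Len_M(q)$. Use the second bound when $2^k\le M\Lc^{-4}$ and the first otherwise. Since $\gamma\le1/4$ and $\Lc^{4\gamma}\le e^4$, the sum is at most $C\bar\Sk\gamma^{-1}M^{1/2-\gamma}$. By \eqref{eq:atom}, the square root of the dissipation is at most $C\bar\Sk^{1/2}\sum_k2^{-k\gamma}\le C\bar\Sk^{1/2}\gamma^{-1}$.
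\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:equiv}]
The first inequality follows from Lemma \ref{lem:age}. For the second, a product $\Pi$ of exact steps with client set $U$ satisfies
\begin{equation}\label{eq:classical}
|q-\Pi q|^2\le4|P_Uq|^2\le4\mathcal A\,(|q|^2-|\Pi q|^2).
\end{equation}
The inequality between the outer terms is preserved under convex combinations of the matrices $\Pi$. It therefore holds for products of the maps $I-\alpha P_i$ with $\alpha\in[0,1]$.

Take any path $z$ and split each step into steps that move one client. The new work $\Wk'$ is $\lesssim\sqrt N\,\Wk(z)$. In the coordinates $q=\Theta^{1/2}z$, a nonzero step has $\delta=\Delta q_t$ in the range of some $P_i$. Set $\alpha=\min\{1,|\delta|/|P_iq_t|\}$ and write
\[
q_{t+1}=(I-\alpha P_i)q_t+\zeta,\qquad|\zeta|\le2|\delta| .
\]
Both $|\zeta|^2/\alpha$ and $\alpha|P_iq_t|^2$ are at most $4(|\delta|^2+|\delta||P_iq_t|)$, so their sums are $\lesssim\Wk'$.

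Let $u$ solve the same recursion with $u_0=0$. Convexity gives $|u_{t+1}|^2\le|u_t|^2-\alpha|P_iu_t|^2+|\zeta|^2/\alpha$. Hence the final value of $|u|^2$ and the sum $\sum\alpha|P_iu_t|^2$ are $\lesssim\Wk'$. The path $q-u$ is unforced and dissipates at most $2\sum\alpha|P_i(q_t-u_t)|^2\lesssim\Wk'$. By \eqref{eq:classical}, the squared displacement of $q$ is $\lesssim\mathcal A\Wk'$.
\end{proof}

\subsection{Difference between the network and its linearization}
\label{ap:network}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On the ball in (i) we have $\|J(w)-J_0\|\le\varepsilon:=\kappa^{C_1-C_2}$. We first choose $C_1$ large and then $C_2$ much larger. The constants hidden in $\lesssim$ depend on neither. Write $g_t=g(w_t)$ and $q_t=\Theta^{-1/2}g_t$.

\paragraph{One communication round} Suppose that $|w_t-w_0|+|g_t|\lesssim|g_0|$. Consider client $i$, with local iterates $w^s$, and put $\alpha_i=\min\{1,\eta_i\tau_i\}$. While the iterates stay in the ball, integrating $J$ along each step gives
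\[
g_i(w^{s+1})=(I-\eta_i\widehat\Theta_s)\,g_i(w^s),\qquad\|\widehat\Theta_s-\Theta_{ii}\|\lesssim\varepsilon .
\]
Each factor has norm at most $1-\eta_i/(2\kappa)$. So the local path has length $\lesssim\alpha_i|g_{t,i}|$, and by induction on $s$ it stays in the ball. Define
\[
C_i=\eta_i\sum_{s<\tau_i}(I-\eta_i\widehat\Theta_{s-1})\cdots(I-\eta_i\widehat\Theta_0),\qquad C_i^0=\eta_i\sum_{s<\tau_i}(I-\eta_i\Theta_{ii})^s .
\]
The eigenvalues of $\Theta_{ii}C_i^0=I-(I-\eta_i\Theta_{ii})^{\tau_i}$ lie between $\alpha_i/(2\kappa)$ and $\min\{1,\kappa\alpha_i\}$. Hence $C_i^0$ satisfies \eqref{eq:adm}. Telescoping the products gives
\[
\|C_i-C_i^0\|\lesssim\varepsilon\eta_i^2\sum_{s<\tau_i}s\Big(1-\frac{\eta_i}{2\kappa}\Big)^{s-1}\lesssim\varepsilon\alpha_i ,
\]
so $C_i$ satisfies \eqref{eq:adm} as well. Let $T_t$ be the resulting admissible matrix, and put $\Delta z_{t,i}=-p_iC_ig_{t,i}$. These matrices depend on the run. Once the run is fixed they are fixed, and Section \ref{ap:linear} applies to them.

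Replacing $J(w^s)$ by $J(w_t)$ in the local updates causes an error $\lesssim\beta\alpha_i^2|g_{t,i}|^2$. Averaging over clients, and using Taylor's formula and \eqref{eq:diss}, we obtain
\begin{equation}\label{eq:round}
\Delta w_t=J(w_t)^\top\Delta z_t+e_t,\qquad\Delta g_t=J(w_t)J(w_t)^\top\Delta z_t+e_t',\qquad|e_t|+|e'_t|\lesssim\beta\Ds_t(q_t).
\end{equation}

\paragraph{All rounds} Define paths $h$ and $v$, starting from zero, by
\begin{equation}\label{eq:hv}
\Delta h_t=q_{t+1}-T_tq_t=\Delta q_t-\Theta^{1/2}\Delta z_t,\qquad\Delta v_t=\Delta w_t-J_0^\top\Delta z_t .
\end{equation}
On an interval $[s,t]$, put $\Gamma=\|h\|_\gamma+\|v\|_\gamma$ and let $\Ds$ be the dissipation of $q$. The matrix paths $J(w_\cdot)$ and $J(w_\cdot)J(w_\cdot)^\top$ have seminorms $\lesssim\beta\|w\|_\gamma$. So \eqref{eq:round} and Lemma \ref{lem:young}(b) give
\begin{equation}\label{eq:feedback}
\Gamma\lesssim\beta\big(|w_s-w_0|+N\|w\|_\gamma\big)\|z\|_\gamma+\beta\Ds .
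\end{equation}

We prove by induction on $t$ that $\Gamma\le|q_s|/(4\Lambda)$, first for $s=0$ and then for every $s$. Assume this holds on $[s,t]$. Split $q$ into the unforced path from $q_s$ and the forced path from zero. By Lemma \ref{lem:forced}, the forced part never exceeds $|q_s|/4$. The same lemma and \eqref{eq:hv} give
\begin{equation}\label{eq:boot}
|q_t|\le2|q_s|,\qquad\Ds\le4|q_s|^2,\qquad|w_t-w_s|\lesssim|q_s|,\qquad\|z\|_\gamma+\|w\|_\gamma\lesssim\sqrt\Sk\,|q_s| .
\end{equation}
In particular, the one-round analysis applies at time $t$. That round adds $\lesssim|q_s|$ to $\|z\|_\gamma$ and $\|w\|_\gamma$, and at most $4|q_s|^2$ to $\Ds$. Also $|w_s-w_0|+|q_s|\lesssim|g_0|$, which for $s>0$ follows from the case $s=0$. Thus \eqref{eq:feedback} on $[s,t+1]$ gives
\begin{equation}\label{eq:gamma}
\Gamma\lesssim\beta N\Sk\,|g_0|\,|q_s| .
\end{equation}
By (ii) this is at most $|q_s|/(4\Lambda)$, which closes the induction.

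\paragraph{Limit and exponential decrease} By \eqref{eq:hv}, the vector in \eqref{eq:limit} equals $v_t-J_0^\top\Theta^{-1/2}h_t$. So \eqref{eq:gamma} with $s=0$ proves \eqref{eq:limit}. By Lemma \ref{lem:age}, after $\kappa^C\Sk\log^2(2N)$ ages the unforced path from $q_s$ has norm at most $|q_s|/4$. The forced part is no larger than $|q_s|/4$, so $|q|$ has halved. Together with \eqref{eq:boot}, this proves \eqref{eq:rate}. In a fair run $q_s\to0$, and \eqref{eq:boot} shows that $(w_t)$ is a Cauchy sequence.
\end{proof}

\subsection{Bounding the Sakai constant}
\label{ap:sakai}

For a set $U$ of clients, let $E^U$ be $\Theta_{UU}^{-1}$ with its diagonal blocks set to zero. The next lemma looks at the clients whose residuals are not small. If they always interact weakly, Lemma \ref{lem:max} controls the path. Otherwise they are expensive to move, and we pass to a smaller federation.

\begin{lemma}\label{lem:depth}
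Assume $\|\Theta_{ii}\|\le1$ for all $i$, and let $\epsilon\le c/\log(2N)$ for a small absolute $c$. For each $U$, suppose that some subsets of $U$, including the empty set, are declared \emph{light}, in such a way that
\[
\|E^U_{W',W}\|\le\epsilon\qquad\text{whenever $W$ and $W'$ are light in $U$.}
\]
Call the other subsets \emph{heavy}. Let $m$ be the greatest length of a chain $[N]=U_0\supset\dots\supset U_m$ in which each $U_k\setminus U_{k+1}$ is heavy in $U_k$. Then $\Sk\le36\,(N\kappa)^{Cm}$.
\end{lemma}

\begin{proof}
Fix a bound on the number of steps, and let $\Sk_U\ge1$ be the best constant in \eqref{eq:sakai} for $\Theta_{UU}$ and such paths. It is finite by Cauchy--Schwarz. It suffices to prove, independently of that bound, that
\begin{equation}\label{eq:rec}
\Sk_U\le\max\Big\{36,\ (N\kappa)^C\max_{W\text{ heavy in }U}\Sk_{U\setminus W}\Big\}.
\end{equation}
Take a path for $\Theta_{UU}$ with work $\Wk$ and displacement $\lambda=|g_T-g_0|>0$. Put
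\[
\theta=\frac\lambda{100N\kappa},\qquad W_t=\{i\in U:|g_{t,i}|>\theta\}.
\]

\paragraph{Case 1: every $W_t$ is light} Write $Q=\Theta_{UU}^{-1}$ and $E=E^U$. Let $\Wk_i$ be the part of the work due to client $i$, and let $o_i=\osc((Eg)_i)$. We first show that
\begin{equation}\label{eq:scalar}
|g_{T,i}-g_{0,i}|\le3o_i+2\sqrt{\Wk_i}.
\end{equation}
We have $Q_{ii}\succeq\Theta_{ii}^{-1}\succeq I$ and $Q_{ii}^{-1}z_i=g_i+Q_{ii}^{-1}(Eg)_i$. Project this identity on the direction of $g_{T,i}-g_{0,i}$. This gives scalars $\zeta_t=\rho_t+e_t$ with $|\Delta\zeta_t|\le|\Delta z_{t,i}|$, $|\rho_t|\le|g_{t,i}|$ and $\osc(e)\le o_i$. The function $\varphi(s)=(|s-e_0|-o_i)_+$ is $1$-Lipschitz, and $\varphi(\zeta_t)\le|\rho_t|$. Hence
\[
\tfrac14\big(|\zeta_T-\zeta_0|-2o_i\big)_+^2\le\Big|\int_{\zeta_0}^{\zeta_T}\varphi\Big|\le\sum_t\big(|\rho_t||\Delta\zeta_t|+|\Delta\zeta_t|^2\big)\le\Wk_i ,
\]
which proves \eqref{eq:scalar}.

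Let $W=W_0\cup W_T$. Outside $W$, the displacement is at most $2\theta\sqrt N\le\lambda/50$. Let $\hat g_{t,i}=(1-\theta/|g_{t,i}|)_+\,g_{t,i}$. This thresholding is $1$-Lipschitz, $\hat g_t$ is supported on $W_t$, and $|g_t-\hat g_t|\le\theta\sqrt N$. Since $\|E\|\le\kappa$, replacing $g$ by $\hat g$ changes $(\sum_{i\in W}o_i^2)^{1/2}$ by at most $2\kappa\theta N=\lambda/50$.

The set $W$ and the support of $\hat g_t-\hat g_s$ are each covered by two light sets. Therefore
\[
|(E\hat g_t-E\hat g_s)_W|\le2\epsilon|g_t-g_s| .
\]
By the definition of $\Sk_U$, applied to subintervals, the path $(E\hat g)_W$ has $V\le2\epsilon\sqrt{\Sk_U\Wk}$ in Lemma \ref{lem:max}. Combining that lemma with \eqref{eq:scalar} gives
\[
\lambda\le\tfrac4{50}\lambda+C\epsilon\log(2N)\sqrt{\Sk_U\Wk}+2\sqrt\Wk .
\]
For small $c$, this implies $\lambda\le(\frac12\sqrt{\Sk_U}+3)\sqrt\Wk$.

\paragraph{Case 2: some $W=W_s$ is heavy} Here $B$ denotes quantities bounded by $(N\kappa)^C$. One of $g_0,g_T$ is at distance at least $\lambda/2$ from $g_s$. Reversing the path multiplies its work by at most $1+\kappa$, so we may assume it is $g_T$. Let $s'>s$ be the first time with $|g_{s'}-g_s|\ge\theta/2$, and put $U'=U\setminus W$. For $s\le t<s'$,
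\[
|g_{t,i}|\ge\theta/2\ \text{ on }W,\qquad|g_{t,i}|\le3\theta/2\ \text{ on }U' .
\]
The first bound gives $\sum_{s\le t<s'}|\Delta z_{t,W}|\le B\Wk/\theta$. Consider the path
\[
z'=\Theta_{U'U'}^{-1}g_{U'}=z_{U'}+\Theta_{U'U'}^{-1}\Theta_{U'W}z_W
\]
for the smaller federation $U'$. Its residual is $g_{U'}$. By the second bound, its work on $[s,s']$ is at most $B\Wk+B\theta\sum_t|\Delta z_{t,W}|\le B\Wk$. The displacement of $g$ is bounded by $B$ times the displacements of $g_{U'}$ and $z_W$. Hence
\[
\theta/2\le|g_{s'}-g_s|\le B\big(\sqrt{\Sk_{U'}\Wk}+\Wk/\theta\big),
\]
and so $\lambda^2\le B\,\Sk_{U'}\Wk$.

Taking the supremum of $\lambda/\sqrt\Wk$ over the paths in both cases proves \eqref{eq:rec}.
\end{proof}

Declaring only the empty set light shows, after scaling $\Theta$, that $\Sk$ is always finite.

\begin{proof}[Proof of Theorem \ref{thm:orth}]
The substitutions $z\mapsto D^{1/2}z$ and $g\mapsto D^{-1/2}g$ change work and displacement by factors of at most $\kappa^C$. So we may assume $D=I$. If $\delta=\|\Theta-I\|\le1/2$, then $\|\Theta^{-1}-I\|\le2\delta$ and $\|E^{[N]}\|\le4\delta$. Every subset of $[N]$ can therefore be declared light, and Lemma \ref{lem:depth} applies with $m=0$.
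\end{proof}

\subsection{Random inputs}
\label{ap:random}

In this section constants may depend on $\psi$, and ``with high probability'' means with probability tending to $1$. By Remark \ref{rem:split}, we may give each client one point.

\begin{lemma}\label{lem:kernel}
Let $n\le d^2/L^6$. With high probability,
\[
\big\|\Psi-\psi_0\mathbf 1\mathbf 1^\top-\psi_1XX^\top-\xi I\big\|\le L^{-5/4},
\]
where $\psi_0=c_0+O(1/d)$, $\psi_1=c_1+O(d^{-1/2})$ and $\xi=\psi(1)-\psi_0-\psi_1$ are nonnegative.
\end{lemma}

\begin{proof}
Decompose $\psi(t)=\psi_0+\psi_1t+\chi(t)$ into spherical harmonics of degree $0$, degree $1$, and degree at least $2$. Each part is a positive semidefinite kernel. Since $\psi(t)=c_0+c_1t+O(t^2)$, we get the stated coefficients and $|\chi(t)|\le C(t^2+1/d)$. The integral operator of $\chi$ has trace at most $\psi(1)$, and its nonzero eigenvalues have multiplicity at least $cd^2$. So its norm is at most $C/d^2$.

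Let $G=(\chi(x_j\cdot x_k))_{j,k}$ and $a=\E\|G-\xi I\|$. For a uniformly random set $S$ of indices, $G-\xi I$ is four times the mean of the block $G_{S,S^c}$, extended by zero. Hence $a^2\le16\,\E\|G_{S,S^c}\|^2$. Given $S$ and its inputs, the columns $v_j$ of this block are independent, with $\E v_jv_j^\top\preceq Cd^{-2}G_{SS}$. Concentration on the sphere gives $\E\max_j|v_j|^2\le CnL^2/d^2$.

Independent positive semidefinite matrices $A_j$ of size at most $n$ satisfy \cite{tropp}
\[
\E\Big\|\sum_jA_j\Big\|\le2\Big\|\sum_j\E A_j\Big\|+C\log(2n)\,\E\max_j\|A_j\| .
\]
With $A_j=v_jv_j^\top$ this gives $a^2\le Cnd^{-2}(1+a+L^3)$, so $a\le CL^{-3/2}$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
(a) The standard singular value bounds give $\|XX^\top-I\|\le C\sqrt{(n+L)/d}$ with high probability. Also $n\psi_0\le Cn/d$. By Lemma \ref{lem:kernel}, $\Theta$ is within $(C\sqrt c+o(1))/L$ of $\psi(1)I$. For small $c$, Theorem \ref{thm:orth} applies.

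(b) Scale so that $\psi(1)=1/2$. Write $G=RX$, where $R$ is diagonal and positive and $G$ has independent $\mathcal N(0,1/d)$ entries. With high probability $\|R-I\|\le C\sqrt{L/d}$. Put
\[
\bar\Theta=\xi I+\psi_1GG^\top+\psi_0R\mathbf 1\mathbf 1^\top R .
\]
Lemma \ref{lem:kernel} gives $\|R\Theta R-\bar\Theta\|=o(1/L)$. Also $\bar\Theta\succeq cI$ with high probability, either because $\xi\ge c$ or because $\psi$ is linear and $n\le d/2$. Hence $\kappa\le Cn$, and uniformly in $U$,
\begin{equation}\label{eq:inv}
\|\Theta_{UU}^{-1}-\bar\Theta_{UU}^{-1}\|=o(1/L).
\end{equation}

\paragraph{Conditional kernels} Let $r=\lceil L^6\rceil$. We claim that with high probability the following holds for all disjoint sets $U,Z$ with $|Z|\le4\max\{|U|,d\}/L^7$. The Schur complement $\Omega=\bar\Theta_{ZZ}-\bar\Theta_{ZU}\bar\Theta_{UU}^{-1}\bar\Theta_{UZ}$ has the form
\begin{equation}\label{eq:structure}
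\Omega=\mu I+F+\Sigma+BB^\top,
\end{equation}
where $c\le\mu\le C$, $\|F\|=o(1/L)$, $\|\Sigma\|\le C$, $\|\Sigma\|_F^2\le Cr$, and $B$ has at most $r+1$ columns with $\|B\|^2\le Cn$.

The last term of $\bar\Theta$ adds to $\Omega$ a positive semidefinite matrix of rank at most one, which we put into $B$. Without that term, the Schur complement is $\xi I+\psi_1G_ZMG_Z^\top$, where
\[
M=I-\psi_1G_U^\top(\xi I+\psi_1G_UG_U^\top)^{-1}G_U,\qquad0\preceq M\preceq I .
\]
The Gaussian tail bound for the operator norm and a union bound give, with high probability,
\begin{equation}\label{eq:norm}
\|G_S\|^2\le C(1+|S|L/d)\qquad\text{for every set }S\text{ of rows.}
\end{equation}
Below we use $d^{-2}$-nets of orthonormal $r$-frames. In $\mathbb R^p$ these have size at most $\exp(CprL)$, and \eqref{eq:norm} makes the approximation errors negligible.

Suppose first that $|U|\le dL^2$, so that $|Z|\le4d/L^5$. For a fixed frame $V$ in $\mathbb R^Z$, the columns of $G_Z^\top V$ are independent $\mathcal N(0,I/d)$ vectors, independent of $M$. Bernstein's inequality gives
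\[
\mathbb P\Big(\big|\tr(V^\top G_ZMG_Z^\top V)-r\tr(M)/d\big|>rL^{-5/4}\Big)\le2\exp(-crdL^{-5/2}).
\]
There are at most $\exp(CdL^3+CrdL^{-4})$ choices of $U$, $Z$ and a frame in the net, so the union bound succeeds. Consequently $G_ZMG_Z^\top$ has fewer than $2r$ eigenvalues at distance more than $2L^{-5/4}$ from $\tr(M)/d$. These are bounded by \eqref{eq:norm}, and we put them into $\Sigma$. Take $\mu=\xi+\psi_1\tr(M)/d$. This is at least $c$, because $\tr M\ge d/2$ in the linear case.

Suppose now that $|U|>dL^2$. Then $\xi\ge c$ and $M=\xi(\xi I+\psi_1G_U^\top G_U)^{-1}$. For a fixed frame $V$ in $\mathbb R^d$, the chi-square lower tail gives
\[
\mathbb P\big(\|G_UV\|_F^2\le r|U|/(2d)\big)\le\exp(-r|U|/16).
\]
For each size $|U|$ there are at most $\exp(C|U|L+CdrL)$ choices, so the union bound again succeeds. Thus $G_U^\top G_U$ has fewer than $r$ eigenvalues below $|U|/(4d)$. Put their contribution into $B$. On the other eigenvectors, $\psi_1M\preceq(Cd/|U|)I$. By \eqref{eq:norm}, they contribute a matrix $F$ of norm at most $C(d+|Z|L)/|U|\le C/L^2$. Take $\mu=\xi$ and $\Sigma=0$.

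In both cases the bound on $\|B\|$ follows from $\|\Omega\|\le Cn$. This proves the claim.

\paragraph{Chains of heavy sets} Let $\epsilon=c/L$ be small enough for Lemma \ref{lem:depth}, and put $s(U)=\max\{|U|,d\}/L^{17}$. Declare $W$ light in $U$ if
\[
|W|\le s(U)\quad\text{and}\quad\|E^U_{W',W}\|\le\epsilon\ \text{ for every }W'\subseteq U\text{ with }|W'|\le s(U).
\]
In a chain, call the removal of $W_k=U_k\setminus U_{k+1}$ \emph{large} if $|W_k|>s(U_k)$. There are at most $CL^{18}$ large removals. We show that any $\lceil L^{10}\rceil$ consecutive removals include a large one.

Suppose not, and index such a stretch from $k=0$. Each $W_k$ is heavy, so there is a set $W_k'\subseteq U_k$ of size at most $s(U_k)$ with $\|E^{U_k}_{W_k',W_k}\|>\epsilon$. Let $Z$ be the union of all the $W_k$ and $W_k'$ in the stretch, and put $U=U_0\setminus Z$. Then $|Z|\le4\max\{|U|,d\}/L^7$, so \eqref{eq:structure} holds.

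Let $\Omega_k,F_k,\Sigma_k$ be the principal submatrices on $Z_k=Z\cap U_k$, and let $B_k$ consist of the corresponding rows of $B$. The $Z_k$ block of $\bar\Theta_{U_kU_k}^{-1}$ is $\Omega_k^{-1}$, whose norm is at most $C$. Put
\[
A_k=\mu I+B_k^\top B_k,\qquad H_k=B_kA_k^{-1}B_k^\top .
\]
Since $(\mu I+B_kB_k^\top)(I-H_k)=\mu I$, we have
\[
\mu\Omega_k^{-1}-I=-H_k-\Omega_k^{-1}(F_k+\Sigma_k)(I-H_k).
\]
Restrict this identity to the columns in $W_k$. Deleting the diagonal entries at most doubles the norm of the restriction. With \eqref{eq:inv}, this gives
\[
\epsilon\le C\big(\|(H_k)_{\cdot,W_k}\|+\|\Sigma_{\cdot,W_k}\|_F\big)+o(1/L).
\]
Since $0\preceq H_k\preceq I$ and $\log\det$ is concave,
\[
\|(H_k)_{\cdot,W_k}\|^2\le\tr(H_k)_{W_kW_k}=\tr\big(A_k^{-1}(A_k-A_{k+1})\big)\le\log\det A_k-\log\det A_{k+1}.
\]
These differences sum to at most $CrL$. The $W_k$ are disjoint, so $\sum_k\|\Sigma_{\cdot,W_k}\|_F^2\le Cr$. The stretch therefore has at most $CrL/\epsilon^2\le CL^9$ removals, a contradiction.

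Every chain thus has length at most $CL^{28}$. Lemma \ref{lem:depth} gives $\Sk\le\exp(CL^{29})\le\exp(L^{30})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ens}]
For a unit input, $\nabla_wf_w$ is bounded by a constant and is globally $C/\sqrt l$-Lipschitz. So we may take $\beta=C\sqrt{n/l}$. Initial outputs have bounded second moments, and each entry of the initial kernel has variance at most $C/l$. Hence, with high probability, each mode has $|g_0|\le\sqrt nL$, and its kernel on $X\cup\{x\}$ is within $nL/\sqrt l\le L^{-5/4}$ of the limiting kernel in Frobenius norm. Theorem \ref{thm:random} then applies, and condition (ii) of Theorem \ref{thm:main} holds for every partition at the stated widths.

Let $t\to\infty$ in \eqref{eq:limit}, expand $f_w(x)$ to first order at $w_0$, and replace the initial kernel by $\Psi$. The total error in \eqref{eq:gp} is at most $C\kappa^C\Sk\,n^{5/2}L^2/\sqrt l$. This tends to zero in both regimes.
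\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:long}]
Scale so that $\psi(1)=1$, and let $\phi$ be a feature map of the kernel. Up to an isometry, an exact step on client $k$ is the projection onto $\phi(x_k)^\perp$. By Gram--Schmidt, write $\phi(x_k)=\sum_{j\le k}R_{jk}e_j$ with $0<R_{kk}\le1$. Let $\Lambda_k$ be the supremum of the lengths of paths that start at $e_k$ and use clients $1,\dots,k$. It is finite by Lemma \ref{lem:length}. These steps fix the orthogonal complement of $e_1,\dots,e_k$. Adding cyclic sweeps brings any such path arbitrarily close to zero.

Starting from $e_k$, a step on client $k$ has length $R_{kk}$ and leads to
\[
(1-R_{kk}^2)e_k-R_{kk}\sum_{j<k}R_{jk}e_j .
\]
Remove the components along $e_1,e_2,\dots,e_{k-1}$ in this order, each by a nearly longest path, and then the remaining multiple of $e_k$. The leftover errors can be made arbitrarily small, and the length of a fixed sequence of steps is continuous in its starting point. Therefore
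\[
\Lambda_k\ge R_{kk}\Big(1+\sum_{j<k}|R_{jk}|\Lambda_j\Big)+(1-R_{kk}^2)\Lambda_k,
\qquad\text{so}\qquad
\Lambda_k\ge1+\sum_{j<k}|R_{jk}|\Lambda_j .
\]

Condition on $x_1,\dots,x_{k-1}$, and suppose that their kernel matrix is within $C/L$ of $I$. By the proof of Theorem \ref{thm:random}(a), this holds for all $k$ with high probability. Then $|e_j-\phi(x_j)|=o(1)$ for $j<k$. By the harmonic decomposition in Lemma \ref{lem:kernel}, $R_{jk}=\langle e_j,\phi(x_k)\rangle$ is the sum of a constant, a linear term $v\cdot x_k$ with $|v|\ge\psi_1/2$, and a remainder of $L^2$ norm $O(1/d)$. Hence $|R_{jk}|\ge c/\sqrt d$ with conditional probability at least $3/4$.

By Markov's inequality, with conditional probability at least $1/2$ these indices $j$ carry half of $\sum_{j<k}\Lambda_j$. In that event, adding $\Lambda_k$ multiplies this sum by at least $1+c/(2\sqrt d)$. By Azuma's inequality, this happens for at least $n/4$ values of $k$ with high probability. Thus $\sum_{k\le n}\Lambda_k\ge\exp(cn/\sqrt d)$, which proves the claim after decreasing $c$. Finally, $|J_0^\top\Delta z|=|\Theta^{1/2}\Delta z|$, so the path has the same length in weight space.
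\end{proof}

\end{document}
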